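# A Partition Formula for Decentralized Learning of Sobolev Conditional Mean Embeddings: Minimax Rates on Every Undirected Network, up to Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents hold independent samples of a common transition law and communicate over links of finite capacity. We determine how accurately each agent can learn the conditional mean embedding (CME) of this law in a given number of rounds, up to polylogarithmic factors in error and in time. The result holds for every known undirected network, all link capacities and every allocation of the samples. It assumes a Sobolev output kernel, a Sobolev-smooth CME, an input density bounded above and below, and shared randomness. The rate is governed by an effective sample size, which is a minimum over partitions of the agents of an expression in their maximum flows over time. One protocol, which exchanges sparse pieces of two covariance operators, attains this rate for all agents and all deadlines at once. The lower bound covers arbitrary interactive and coded protocols. We also show that bounds based on one cut, or on the flows from individual agents, can miss the rate by a polynomial factor.

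## 1 Introduction

A conditional mean embedding represents a conditional distribution by a function with values in a reproducing kernel Hilbert space (RKHS) (Song et al. 2009). For a Markov process, it encodes the Koopman operator (Klus, Schuster, and Muandet 2020) and the expectations needed in value iteration (Grünewälder et al. 2012). Optimal learning rates are known when all samples are in one place (Li et al. 2022).

Hou et al. (2023) asked how agents can learn a CME together when their links cannot carry all of their data. They proposed a consensus iteration on compressed covariance operators. They proved that it preserves the network average, that its dictionaries stabilize, and that its iterates stay bounded. They left open the error of individual agents relative to the true operator, as well as the case of streaming data. We study the underlying question for all algorithms: *on a given network, how well can a given agent know the CME after $T$ rounds?*

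Sharp answers to questions of this kind have mostly concerned agents that report to a fusion center or write on a common blackboard (Braverman et al. 2016; Zhu and Lafferty 2018; Barnes, Han, and Özgür 2020; Acharya et al. 2021; Zaman and Szabó 2022). The closest result is that of Yuan, Guo, and Huang (2025). Up to logarithms, they find the rate for a scalar Sobolev function when identical terminals send messages sequentially to one decoder, for any number of samples per terminal.

For general graphs, there are guarantees for particular kernel algorithms (Koppel et al. 2018; Richards, Rebeschini, and Rosasco 2020) and cut-based lower bounds for function computation (Ayaso, Shah, and Dahleh 2010; Xu and Raginsky 2017). Tyurin (2026) studies optimality of stochastic optimization under bandwidth constraints. Haeupler, Wajc, and Zuzic (2021) give algorithms for spanning trees and related problems that are nearly optimal on every known topology. We seek a guarantee of this last kind for learning.

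The difficulty is that the best representation of information changes as it travels. A few samples are cheapest to send as they are. Many samples are cheapest to send as coefficients, which can be added without lengthening the message. In a general network, samples may enter through thin links, merge, and spread out again to cross a bottleneck, at many scales. An operator also has two resolutions, one for its input and one for its output, which compete for the same capacity.

Theorem 1 shows that one quantity, the partition formula (5), accounts for all of these effects. For Sobolev models with i.i.d. samples on a known undirected network, it gives the minimax risk of every agent at every time, up to polylogarithmic factors in risk and time. The proof rests on a dichotomy. Either many samples can be merged cheaply on their way to an agent, or the agent is enclosed by a few layers of small cuts. In the second case we replace the data behind each layer by a single Gaussian observation, at a controlled cost in success probability. We then apply the formula to discrete distributions, streaming data and specific networks.

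We use several established tools: flows over time (Ford and Fulkerson 1958), moving cuts (Das Sarma et al. 2012; Haeupler, Wajc, and Zuzic 2021), ball growing (Awerbuch 1985), hierarchical aggregation (Guha, Meyerson, and Munagala 2000), the duality between congestion and length (Räcke 2008), and random delays (Leighton, Maggs, and Rao 1994). Reverse hypercontractivity was developed as a tool for converses by Liu, van Handel, and Verdú (2018). Multilevel estimation of operators appears in Jin et al. (2023).

## 2 Preliminaries: RKHS and CME

Let $\mathbb X=[0,1]^{d_1}$ and $\mathbb Y=[0,1]^{d_2}$. Let $\kappa_2$ be a kernel on $\mathbb Y$ whose RKHS $\mathcal H_2$ is the Sobolev space $H^{r_2}(\mathbb Y)$, $r_2>d_2/2$, with an equivalent norm. Matérn kernels are examples. With $\psi(y):=\kappa_2(y,\cdot)$, the CME of a law $\mathbb P$ of $(X,Y)$ is

$$\mu(x):=\mathbb E[\psi(Y)\mid X=x]\in\mathcal H_2 .$$

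**The model.** Fix $r_1>0$ and $B\ge 1+\sup_y\|\psi(y)\|$. Let $\mathcal M$ be the set of laws for which $X$ has a density with values in $[1/B,B]$ and

$$\|\mu\|^2_{H^{r_1}}:=\sum_k\|\langle\mu(\cdot),g_k\rangle\|^2_{H^{r_1}(\mathbb X)}\le B^2 .$$

Here $(g_k)$ is an orthonormal basis of $\mathcal H_2$. The density of $X$ is unknown and need not be smooth, and $Y$ need not have a conditional density. If $r_1>d_1/2$, then $\mathcal H_1=H^{r_1}(\mathbb X)$ is an RKHS with a feature map $\phi$. The condition then says that $\mu=\mathcal U\phi(\cdot)$ for a CME operator $\mathcal U$ of Hilbert–Schmidt norm at most $B$.

The loss of an estimate $\widehat\mu$ is

$$\|\widehat\mu-\mu\|^2_{\mathbb P}:=\int\|\widehat\mu(x)-\mu(x)\|^2_{\mathcal H_2}\,d\mathbb P_X(x). \tag{1}$$

This is the squared Hilbert–Schmidt error in the Koopman operator $g\mapsto\mathbb E[g(Y)\mid X=\cdot\,]$, viewed as a map from $\mathcal H_2$ to $L^2(\mathbb P_X)$. Put

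$$\alpha:=2r_1/d_1>0,\qquad \beta:=2r_2/d_2>1 .$$

Constants, including those hidden in $\lesssim$ and $\asymp$, depend only on $d_1,d_2,r_1,r_2,\kappa_2$ and $B$.

**Approximation on grids.** Throughout, $a$ ranges over $1,2^{d_1},4^{d_1},\dots$ and $b$ over $1,2^{d_2},4^{d_2},\dots$. Divide $\mathbb X$ into $a$ equal cubes. Let $\Pi_a$ be the $L^2(dx)$ projection onto functions that are polynomials of degree at most $\lceil r_1\rceil$ on each cube. Let $\mathbf p_a(x)$ list the values at $x$ of an orthonormal basis of this space, with each basis function supported on one cube. Define $\Pi'_b$ and $\mathbf q_b(y)$ on $\mathbb Y$ in the same way, with degree $\lceil r_2\rceil$.

These vectors have boundedly many nonzero entries, and $|\mathbf p_a|^2\lesssim a$, $|\mathbf q_b|^2\lesssim b$. For $\mathbb P\in\mathcal M$ and $\|g\|_{\mathcal H_2}\le1$, the Bramble–Hilbert estimates (Dupont and Scott 1980) and Sobolev embedding give

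$$\|\mu-\Pi_a\mu\|_{L^2}^2\lesssim a^{-\alpha},\qquad \|g-\Pi'_bg\|^2_{L^2}\lesssim b^{-\beta},\qquad \|g-\Pi'_bg\|^2_\infty\lesssim b^{1-\beta}. \tag{2}$$

Let $J_bg$ be the coefficient vector of $(\Pi'_b-\Pi'_{b/2^{d_2}})g$ in the basis $\mathbf q_b$, where the second projection is zero for $b=1$. Then $\sum_{b\le\bar b}\langle J_b^*\mathbf q_b(y),g\rangle=\Pi'_{\bar b}g(y)$. Hence (2) yields

$$\|J_b\|^2\lesssim b^{-\beta},\qquad \sup_y\Big\|\psi(y)-\sum_{b\le \bar b}J_b^*\mathbf q_b(y)\Big\|^2\lesssim \bar b^{\,1-\beta}. \tag{3}$$

## 3 Learning over a Network with Finite Capacities

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph on $m\ge2$ agents. In each round, link $e$ carries $c_e\ge1$ bits in each direction, where $c_e$ is an integer. Agent $u$ holds $n_u\ge0$ samples, and all samples are i.i.d. from $\mathbb P$. Write $n(A):=\sum_{u\in A}n_u$ and $N:=n(\mathcal V)\ge1$.

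The agents know the model, the graph, the capacities and the sample counts, and they share randomness. A message may be any measurable function of this information, the sender's samples and the messages it received in earlier rounds. For a protocol $\mathcal A$ under which agent $v$ holds the estimate $\widehat\mu_v(t)$ after $t$ rounds, set

$$\operatorname{Risk}_v(\mathcal A,t):=\sup_{\mathbb P\in\mathcal M}\mathbb E\|\widehat\mu_v(t)-\mu\|^2_{\mathbb P}.$$

For an integer $T\ge1$, let $\Lambda:=\lceil\log_2(2mNT)\rceil$.

### 3.1 Flows over Time

For $A\subseteq\mathcal V\setminus\{v\}$, define

$$\Phi_v^T(A):=\min_\tau\sum_{e=uw\in\mathcal E}c_e\big(|\tau(u)-\tau(w)|-1\big)_+ . \tag{4}$$

The minimum is over $\tau:\mathcal V\to\{0,\dots,T+1\}$ with $\tau=0$ on $A$ and $\tau(v)=T+1$. The sum is the capacity of the cut $\{(u,t):t\ge\tau(u)\}$ in the time-expanded network. By max-flow min-cut, $\Phi_v^T(A)$ is the number of bits that $A$ can route to $v$ in $T$ rounds.

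### 3.2 The Effective Sample Size

For an integer $K\ge1$, define

$$N_v^T(K):=\min\Big\{\,n(A_*)+\sum_{j\ge1}\Phi_v^T(A_j)\Big(1+\frac{n(A_j)}K\Big)\Big\}. \tag{5}$$

The minimum is over all partitions $\mathcal V=A_*\sqcup A_0\sqcup A_1\sqcup A_2\sqcup\cdots$ with $v\in A_*$ and $\Phi_v^T(A_0)<K$. Empty parts are allowed.

To read (5), suppose that $v$ must estimate $K$ parameters. The samples in $A_*$ count in full. The set $A_0$ cannot deliver one bit per parameter, and it counts for nothing. Each bit from a set $A_j$ is worth either one raw sample or a $1/K$ share of all samples in $A_j$.

The rate function of agent $v$ is

$$R_v(T):=\max_{a,b}\ \min\Big\{a^{-\alpha},\ b^{-\beta},\ \frac{a\,b^{1-\beta}}{N_v^T(ab)}\Big\}, \tag{6}$$

where division by zero gives $\infty$. Since $\Phi_v^T$ is nondecreasing in $T$, so is $N_v^T$, and $R_v$ is nonincreasing. Also $N_v^T(K)\le N$, so $R_v(T)\ge1/N$. If $N_v^T\equiv N$, then (6) is of the centralized order $N^{-\alpha/(\alpha+1)}$.

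## 4 Compressed Decentralized Learning by Routing and Aggregation

The agents estimate two compressed covariance operators,

$$\Sigma_{XX}:=\mathbb E[\mathbf p_a(X)\mathbf p_a(X)^\top],\qquad \Sigma_{YX}:=\mathbb E[\psi(Y)\mathbf p_a(X)^\top].$$

By (3), the second is approximately $\sum_bJ_b^*\Sigma_b$, where $\Sigma_b:=\mathbb E[\mathbf q_b(Y)\mathbf p_a(X)^\top]$. A *cell* is the product of a cube of $\mathbb X$ and a cube of $\mathbb Y$. Each entry of $\Sigma_b$ involves only one cell.

The protocol works in epochs $T=1,2,4,\dots$. We describe one epoch.

**Plans:** Let $M=2^SK\le N$ with integers $S\ge0$ and $K\ge1$. A *plan* is a data-independent schedule for adding values attached to the samples. In each step, each link carries at most one packet in each direction. A packet $f$ contains the sum over a prescribed set $D_f$ of at most $M$ samples. This set must be a disjoint union of samples owned by the sender and sets whose packets it received earlier.

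The plan *serves* $v$ if, at the end, $v$ can form in this way the sum over a prescribed set of at least $M/2$ samples. Its *load* on link $e$ is

$$\operatorname{ld}_e:=\sum_{f\text{ sent over }e}\min\{K,|D_f|\}.$$

Lemma 3 below provides a constant $C_0$ and a random plan of at most $C_0\Lambda^3T$ steps such that

$$\text{every }v\text{ with }N_v^T(K)\ge\Lambda^2M\text{ is served},\qquad \mathbb E\operatorname{ld}_e\le C_0\Lambda^3Tc_e\ \text{ for all }e. \tag{7}$$

**Sum passing:** Let $\bar b$ be the least $b$ with $b^{1-\beta}\le1/N$. The epoch has one *run* for each triple $(a,b,M)$ with $a\le N$, $b\le\bar b$, and $M\le N$ a power of two. In this run, $K:=\min\{ab,M\}$.

Each of the $ab$ cells independently draws a plan satisfying (7) and a starting delay uniform on $\{1,\dots,\lceil C_0\Lambda^3T\rceil\}$. The plan of a cell adds up that cell's blocks of $\mathbf q_b(y)\mathbf p_a(x)^\top$ and $\mathbf p_a(x)\mathbf p_a(x)^\top$. Samples outside the cell contribute zero. Entries are rounded at the source to $O(\Lambda)$ bits.

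A packet is sent, with the label of its cell, *only if some sample of $D_f$ lies in that cell*. An absent packet is read as zero. Each step is allotted enough rounds to send $C_1\Lambda c_e$ packets over every link $e$, for a large constant $C_1$. Excess packets are dropped.

**Reconstruction:** Agent $v$ sets $\varepsilon:=R_v(T)$. If $\Lambda^2\varepsilon\ge1$, its estimate is zero. Otherwise it takes the largest $a$ with $a^{-\alpha}>\varepsilon$ and the largest $b_*$ with $b_*^{-\beta}>\Lambda^2\varepsilon$. It then sets

$$M_b:=\begin{cases}\text{the largest power of two not exceeding } ab^{1-\beta}/(\Lambda^2\varepsilon), & b\le b_*,\\ ab_*, & b_*<b\le\bar b.\end{cases} \tag{8}$$

For $b\le b_*$ we have $M_b\ge ab$, and (6) gives $N_v^T(ab)\ge ab^{1-\beta}/\varepsilon\ge\Lambda^2M_b$. In particular, $N_v^T(ab_*)\ge\Lambda^2ab_*$. So every run $(a,b,M_b)$ exists and serves $v$.

From that run, $v$ forms $\widehat\Sigma_b$ by dividing each cell's sum by the size of its prescribed sample set. From the run with $b=1$ it also forms the block-diagonal matrix $\widehat\Sigma_{XX}$, whose eigenvalues it clips to $[1/B,B]$. Its estimate is

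$$\widehat\mu(x):=\widehat\Sigma_{YX}\widehat\Sigma_{XX}^{-1}\mathbf p_a(x),\qquad \widehat\Sigma_{YX}:=\sum_{b\le\bar b}J_b^*\widehat\Sigma_b, \tag{9}$$

projected pointwise onto the ball of radius $B$ in $\mathcal H_2$.

**Algorithm 1: Decentralized CME learning at agent $v$**

```
Require: network, capacities, sample counts, shared randomness, local samples
1: for T = 1, 2, 4, ... do
2:    for each run (a, b, M) do
3:       Draw a plan and a delay for each cell
4:       Execute the plans, sending only nonempty packets
5:    end for
6:    Form an estimate by (8) and (9)
7:    Report the estimate of the completed epoch with least Λ^4 R_v(T)
8: end for
```

If $r_1>d_1/2$, one can also project $\widehat\mu$ in $L^2(dx)$ onto $\{\|\cdot\|_{H^{r_1}}\le B\}$. This produces a Hilbert–Schmidt CME operator and increases the risk by at most a factor $B^2$.

## 5 Theoretical Analysis

**Theorem 1.** *Under the assumptions of Sections 2 and 3, there is an integer $C$, depending only on $d_1,d_2,r_1,r_2,\kappa_2$ and $B$, such that the following hold for every network, all capacities and sample counts, every agent $v$ and every $T\ge1$.*

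*(a) For all $t\ge C\Lambda^8T$,*
$$\operatorname{Risk}_v(\text{Algorithm 1},t)\le C\Lambda^4\,R_v(T).$$

*(b) Every protocol $\mathcal A$ satisfies*
$$\operatorname{Risk}_v(\mathcal A,T)\ge C^{-1}\Lambda^{-5}\,R_v(C\Lambda^2T).$$

Consider any protocol, even one that devotes the whole network to one agent $v$ and one deadline $T$. By Theorem 1, Algorithm 1 comes within a factor $O(\Lambda^9)$ of its risk at $v$ after $O(\Lambda^{10}T)$ rounds, and it does so for all agents and deadlines at once. Part (b) applies in particular to the iteration of Hou et al. (2023), with any encoding of its messages in bits.

We first prove the combinatorial dichotomy, then part (a), then part (b).

### 5.1 Barriers and Plans

Fix $T$, $K$ and $M=2^SK$ with $0\le S\le\Lambda$. Set

$$\eta:=1/200,\qquad h:=8\Lambda^2T,\qquad \Gamma:=3200\Lambda^2 .$$

For integer link lengths $\lambda_e\ge1$, let $d_\lambda$ be the shortest-path distance and let $\operatorname{cap}(\lambda):=\sum_ec_e(\lambda_e-1)$. We say that $\lambda$ *isolates* a family of sets of agents, called *groups*, if the groups are at distance more than $2T$ from one another and more than $T$ from $v$.

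A *layer of scale $s$*, where $0\le s<S$, is a family of groups with at most $2^sK$ samples each, isolated by some $\lambda$ with $\operatorname{cap}(\lambda)\le\eta M/2^s$. A *barrier* for $v$ is a partition of $\mathcal V$ into

- a set $A_*\ni v$ with $n(A_*)<M$;
- a possibly empty set $A_0$, isolated as one group by some $\lambda$ with $\operatorname{cap}(\lambda)\le\eta K$;
- the groups of at most $S\Lambda$ layers.

A *route* to $v$ moves a set $D$ of at most $M$ samples from their owners to $v$ in at most $h$ steps. In each step, each agent either keeps all samples of $D$ that it has, or passes all of them to one neighbor as one packet. A route is thus a plan. Deleting samples from $D$ leaves a route and increases no load.

Given prices $\ell_e\ge0$, put

$$\operatorname{cost}_\ell:=\sum_e\ell_e\operatorname{ld}_e,\qquad \operatorname{vol}(\ell):=T\sum_ec_e\ell_e .$$

If every sample in $D'\subseteq D$ travels a walk of $\ell$-length at least $\Delta$, then

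$$\operatorname{cost}_\ell\ge\Delta\min\{K,|D'|\}. \tag{10}$$

Indeed, for nonempty $D'$, concavity gives $\min\{K,|D_f|\}\ge|D_f\cap D'|\min\{K,|D'|\}/|D'|$. Multiply by the price of the link carrying $f$, and sum over $f$.

**Lemma 1.** *If $v$ has no barrier, then for all prices $\ell$ there is a route of $M$ samples to $v$ with $\operatorname{cost}_\ell\le\Gamma\operatorname{vol}(\ell)$.*

*Proof.* The case $\ell=0$ follows from any other, so we may rescale to $\operatorname{vol}(\ell)=\eta M$. For $0\le s\le S$, let

$$\lambda_e^s:=1+\lfloor T\ell_e/2^s\rfloor .$$

Write $d_s$ for the resulting distance and $\mathcal B_s(u)$ for the closed ball of radius $2\Lambda T$. Then $\operatorname{cap}(\lambda^s)\le\eta M/2^s$. A path of $\lambda^s$-length at most $4\Lambda T$ has at most $4\Lambda T$ links and $\ell$-length at most $4\Lambda2^s$.

*Removing light agents.* Let $V_0:=\mathcal V$. For $s<S$, call $u\in V_s$ *light* if

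$$d_s(u,v)>T\quad\text{and}\quad n(V_s\cap\mathcal B_s(u))<2^sK.$$

Let $V_{s+1}$ consist of the other agents of $V_s$.

The light agents of scale $s$ can be divided into at most $\Lambda$ layers. To build one layer, let $Q$ be the set of those not yet assigned. Pick $u\in Q$ and put $Q_i:=\{w\in Q:d_s(u,w)\le2Ti\}$. Take the least $i\ge0$ with $|Q_{i+1}|\le2|Q_i|$, so that $i\le\log_2m$. Make $Q_i$ a group, remove $Q_{i+1}$ from $Q$, and repeat until $Q$ is empty.

Each group lies in $V_s\cap\mathcal B_s(u)$ for a light $u$, and distinct groups are more than $2T$ apart. So the groups form a layer. It contains at least half of the unassigned light agents, and hence $\Lambda$ layers suffice.

Let $A_*:=\{u\in V_S:d_S(u,v)\le T\}$ and $A_0:=V_S\setminus A_*$. The lengths $\lambda^S$ isolate $A_0$. Since there is no barrier, $n(A_*)\ge M$.

*Choosing meeting points.* Put $P_S:=A_*$ and $Z_S:=\{v\}$. For $s=S-1,\dots,0$ we construct $P_s\subseteq V_s$ and $Z_s\subseteq P_{s+1}$, both containing $v$, such that

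$$n(P_s)\ge M,\qquad |Z_s\setminus\{v\}|\le2^{S-s},\qquad d_s(u,Z_s)\le4\Lambda T\ \text{ for }u\in P_s .$$

Take a maximal subset $Z\ni v$ of $P_{s+1}$ whose pairwise $d_s$-distances exceed $4\Lambda T$. If $|Z\setminus\{v\}|\le2^{S-s}$, set $Z_s:=Z$ and $P_s:=P_{s+1}$.

Otherwise, let $Z_s$ consist of $v$ and $2^{S-s}$ other points $z\in Z$. These points are not light and are farther than $T$ from $v$. So the disjoint sets $V_s\cap\mathcal B_s(z)$ hold at least $2^sK$ samples each. Let $P_s$ be their union together with $v$.

*The route.* Choose $M$ samples owned by $P_0$. Stage $s=0,\dots,S$ lasts $4\Lambda T$ steps. During it, every agent outside $Z_s$ passes its samples one link along a $d_s$-shortest path to $Z_s$. The samples start the stage in $P_s$ and finish it in $Z_s$. They therefore reach $v$ within $h$ steps in all.

Stage $0$ costs at most $4\Lambda M$. In stage $s\ge1$, the samples start from at most $2^{S-s+1}$ agents other than $v$. This stage costs at most $K\cdot2^{S-s+1}\cdot4\Lambda2^s=8\Lambda M$. The total is at most $16\Lambda^2M=\Gamma\operatorname{vol}(\ell)$. ∎

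The next lemma relates barriers to the partition formula.

**Lemma 2.** *(a) If $v$ has a barrier, then $N_v^T(K)<(S\Lambda+1)M$.*

*(b) If $v$ has no barrier, then $N_v^{4\Gamma T}(K)\ge M/2$.*

*Proof.* (a) For a group $A$ isolated by $\lambda$, use $\tau=\min\{T+1,d_\lambda(\cdot,A)\}$ in (4). A link contributes at most $c_e(\lambda_e-1)$, and only if it has an endpoint within distance $T$ of $A$. So each link contributes to at most two groups of a layer. For a layer of scale $s$,

$$\sum_A\Phi_v^T(A)\big(1+n(A)/K\big)\le2\eta M2^{-s}(1+2^s)\le M.$$

In the same way, $\Phi_v^T(A_0)\le\eta K<K$. Now use the barrier as the partition in (5).

(b) Put $T':=4\Gamma T$ and $N':=N_v^{T'}(K)$. Take a partition attaining $N'$. For $j\ge0$, let $\tau_j$ attain $\Phi_v^{T'}(A_j)$, and define

$$\ell^j_{uw}:=(|\tau_j(u)-\tau_j(w)|-1)_+ .$$

Set $\omega_0:=M/K$, and $\omega_j:=1+n(A_j)/K$ for $j\ge1$. The prices $\ell:=\sum_{j\ge0}\omega_j\ell^j$ satisfy $\operatorname{vol}(\ell)\le T(M+N'-n(A_*))$.

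Take the route given by Lemma 1 for $\ell$, and let $D_j$ be its samples owned by $A_j$. Each of them travels from $\tau_j=0$ to $\tau_j=T'+1$ over at most $h$ links. Its walk therefore has $\ell^j$-length at least $T'-h\ge T'/2$. Also, $\omega_j\min\{K,|D_j|\}\ge|D_j|$. By (10),

$$\tfrac12T'\big(M-n(A_*)\big)\le\operatorname{cost}_\ell\le\Gamma T\big(M+N'-n(A_*)\big).$$

Hence $M\le N'+n(A_*)\le2N'$. ∎

Different agents may need the same links. We resolve this by letting an agent copy a nearby sum whenever collecting its own would be expensive.

**Lemma 3.** *For $M=2^SK\le N$, there is a random plan of at most $C_0\Lambda^3T$ steps that satisfies (7).*

*Proof.* Let $U:=\{v:N_v^T(K)\ge\Lambda^2M\}$. Since $S<\Lambda$, Lemma 2(a) shows that no agent of $U$ has a barrier.

Plans with a bounded number of steps have finitely many possible load vectors. By the minimax theorem, it suffices to find, for each $\ell\neq0$, a plan that serves $U$ in $O(\Lambda^3T)$ steps with $\operatorname{cost}_\ell\lesssim\Lambda^3\operatorname{vol}(\ell)$. Rescale so that $\operatorname{vol}(\ell)=Km$.

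Put $U_0:=U$. At level $i=0,1,\dots$, let $\mathcal N_i(z)$ be the set of agents reachable from $z$ by a walk with at most $h$ links and $\ell$-length at most $2^i$. Choose a maximal set $O_i\subseteq U_i$ for which the sets $\mathcal N_i(z)$, $z\in O_i$, are disjoint. For $z\in O_i$, let $\ell^z$ equal $\ell$ on links meeting $\mathcal N_i(z)$ and zero elsewhere. Then $\sum_{z\in O_i}\operatorname{vol}(\ell^z)\le2Km$. Define

$$U_{i+1}:=\{z\in O_i:\Gamma\operatorname{vol}(\ell^z)\ge K2^{i-1}\}.$$

It follows that $|U_i|\le8\Gamma m2^{-i}$ for all $i$. Thus $U_I=\emptyset$ for some $I\lesssim\Lambda$.

*Collecting.* For $z\in O_i\setminus U_{i+1}$, Lemma 1 gives a route to $z$ of $\ell^z$-cost at most $\Gamma\operatorname{vol}(\ell^z)<K2^{i-1}$. By (10), fewer than $K/2\le M/2$ of its samples travel an $\ell^z$-length above $2^i$. Delete them.

Follow any remaining walk backward from $z$. As long as it has stayed in $\mathcal N_i(z)$, its next link has $\ell=\ell^z$, so its next agent also lies in $\mathcal N_i(z)$. The remaining route therefore stays inside $\mathcal N_i(z)$. It serves $z$ and has $\ell$-cost at most $\Gamma\operatorname{vol}(\ell^z)$.

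The routes of one level occupy disjoint sets, so they can run in parallel. They take $h$ steps and cost at most $2\Gamma Km$. Run the levels one after another.

*Copying.* Now take $i=I-1,\dots,0$. By induction $U_{i+1}$ has been served, and hence so has $O_i$. By maximality, each agent of $U_i$ is joined to $O_i$ by a walk with at most $2h$ links and $\ell$-length at most $2^{i+1}$. In the union of these walks, take a breadth-first forest rooted at $O_i$, and send each root's sum down its tree. This serves $U_i$ in $2h$ steps, at cost at most $K2^{i+1}|U_i|\le16\Gamma Km$.

The whole plan has at most $3Ih$ steps and costs at most $18I\Gamma\operatorname{vol}(\ell)$. ∎

### 5.2 Proof of Theorem 1(a)

*Communication.* Consider one run of epoch $T$, and condition on the data. A set $D_f$ meets at most $\min\{ab,|D_f|\}=\min\{K,|D_f|\}$ cells, because $|D_f|\le M$.

The cells draw their plans independently from the same distribution. So the number of packets offered to a directed link $e$ in a given step is a sum of independent indicators, one per cell. Its mean is at most $\mathbb E\operatorname{ld}_e/(C_0\Lambda^3T)\le c_e$.

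We use the Chernoff bound in the following form: a sum of independent indicators is at least $x$ with probability at most $2^{-x}$, provided $x$ is at least six times its mean. There are $O(\Lambda^3)$ runs, each with $O(\Lambda^3T)$ steps, and fewer than $m^2$ directed links. For $C_1$ large, the probability that any packet of the epoch is dropped is therefore at most $1/N$.

A packet has $O(\Lambda)$ bits, so a step takes $O(\Lambda^2)$ rounds. This epoch and all earlier ones take $O(\Lambda^8T)$ rounds together.

*Estimation.* The loss is bounded by a constant. So we may assume that $\Lambda^2\varepsilon<1$. We may also analyze the estimator with no dropped packets, at a cost of $O(1/N)=O(\varepsilon)$ in risk. All matrices have polynomially many entries in $N$, so rounding to $O(\Lambda)$ bits changes each of them by at most $1/N$. Matrix norms below are Hilbert–Schmidt norms.

Given the plans, each estimated entry is an average of at least $M_b/2$ i.i.d. terms. Summing their variances gives

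$$\mathbb E\|\widehat\Sigma_b-\Sigma_b\|^2\lesssim ab/M_b,\qquad \mathbb E\|\widehat\Sigma_{XX}-\Sigma_{XX}\|^2\lesssim a^2/M_1 .$$

The spectrum of $\Sigma_{XX}$ lies in $[1/B,B]$, so clipping does not increase the second error.

By (3) and Bessel's inequality, $\|\Sigma_{YX}-\sum_{b\le\bar b}J_b^*\Sigma_b\|^2\lesssim1/N$. Minkowski's inequality and (8) now give

$$\big(\mathbb E\|\widehat\Sigma_{YX}-\Sigma_{YX}\|^2\big)^{1/2}\lesssim N^{-1/2}+\sum_{b\le b_*}\Lambda\sqrt\varepsilon+\sum_{b>b_*}\big(b^{1-\beta}/b_*\big)^{1/2}\lesssim\Lambda^2\sqrt\varepsilon .$$

The last sum is geometric, and it is $O(b_*^{-\beta/2})=O(\Lambda\sqrt\varepsilon)$.

The function $\Sigma_{YX}\Sigma_{XX}^{-1}\mathbf p_a$ is the $L^2(\mathbb P_X)$ projection of $\mu$ onto piecewise polynomials. By (2), its loss is $O(a^{-\alpha})=O(\varepsilon)$. It remains to bound

$$\widehat\Sigma_{YX}\widehat\Sigma_{XX}^{-1}-\Sigma_{YX}\Sigma_{XX}^{-1}=(\widehat\Sigma_{YX}-\Sigma_{YX})\widehat\Sigma_{XX}^{-1}+\Sigma_{YX}\Sigma_{XX}^{-1}(\Sigma_{XX}-\widehat\Sigma_{XX})\widehat\Sigma_{XX}^{-1}.$$

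The first term has mean squared norm $O(\Lambda^4\varepsilon)$. In the second, every factor after $\Sigma_{YX}$ is block diagonal, and each cube's block of $\Sigma_{YX}$ has squared norm $O(1/a)$. So the second term has mean squared norm $O(a/M_1)=O(\Lambda^2\varepsilon)$.

Since the basis $\mathbf p_a$ is orthonormal and the density is at most $B$, the estimate of epoch $T$ has risk $O(\Lambda^4R_v(T))$. For general $T$, use the epoch in $[T,2T)$, the monotonicity of $R_v$, and line 7 of Algorithm 1. ∎

### 5.3 Proof of Theorem 1(b)

The cuts of different layers may overlap, and $A_0$ may hold enough samples to know $\mathbb P$ almost exactly. So we cannot simply add information bounds over the cuts. We remove the layers one at a time and track a success probability, which may be exponentially small.

**Lemma 4.** *Let $\lambda$ isolate a family of groups. Fix a $T$-round protocol, its randomness, and the inputs of all agents outside the groups. There is a binary string of fixed length at most $2\operatorname{cap}(\lambda)$, called the record, that determines the output of $v$. The group inputs that produce any given record form a product set over the groups.*

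*Proof.* Record the message from $u$ to $w$ in round $t\le T$ if

$$d_\lambda(u,A)<t<d_\lambda(w,A)\quad\text{for some group }A .$$

At most one group is within distance $T$ of $u$. So at most $\lambda_{uw}-1$ messages are recorded in each direction of the link $uw$. This proves the bound on the length.

Let the *state* $(w,t)$ be what $w$ knows after round $t\le T$. Say that it *belongs to* $A$ if $d_\lambda(w,A)\le t$. A state belongs to at most one group. If $(w,t-1)$ belongs to $A$, then so does $(w,t)$. Every message from a state that belongs to $A$ into a state that does not is recorded.

By induction on $t$, each state is a function of the recorded messages so far and of the input of the group to which it belongs, if any. The state $(v,T)$ belongs to no group, so the record determines it. Moreover, each recorded message is a function of earlier recorded messages and the input of one group. A string is therefore the record exactly when each group's input is separately consistent with it. ∎

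**Lemma 5.** *Let $\vartheta\in\mathbb R^K$ and $0<\nu<\bar\nu$, and put $\epsilon:=\nu/(\bar\nu-\nu)$. Under $\mathsf P$, let $\xi_1,\dots,\xi_k$ be independent $\mathcal N(\vartheta,I/\nu)$ vectors. Under $\widetilde{\mathsf P}$, first draw $W\sim\mathcal N(\vartheta,I/\bar\nu)$, and then draw the $\xi_j$ independently from $\mathcal N(W,(1/\nu-1/\bar\nu)I)$. If $E$ is a disjoint union of at most $2^l$ measurable product sets, then*

$$\widetilde{\mathsf P}(E)\ge2^{-\epsilon l}\,\mathsf P(E)^{1+\epsilon}.$$

*Proof.* We use the following case of reverse hypercontractivity (Borell 1982). For independent standard Gaussian vectors $G,G'$, a measurable set $F$ and $0<\rho<1$,

$$\mathbb E\ln\Pr\big(\rho G+\sqrt{1-\rho^2}\,G'\in F\mid G\big)\ge\frac{\ln\Pr(G\in F)}{1-\rho^2}.$$

Apply it to $\sqrt\nu(\xi_j-\vartheta)$ with $\rho^2=\nu/\bar\nu$, so that $1/(1-\rho^2)=1+\epsilon$. For a product set $F=\prod_jF_j$, Jensen's inequality gives

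$$\widetilde{\mathsf P}(F)=\mathbb E\prod_j\widetilde{\mathsf P}(\xi_j\in F_j\mid W)\ge\exp\sum_j\mathbb E\ln\widetilde{\mathsf P}(\xi_j\in F_j\mid W)\ge\mathsf P(F)^{1+\epsilon}.$$

Sum over the product sets in $E$, and use the convexity of $x\mapsto x^{1+\epsilon}$. ∎

In the *coin problem*, $\theta$ is uniform on $\{\pm1\}^K$. Given $\theta$, the samples are i.i.d. pairs $(j,\sigma)$, where $j$ is uniform on $\{1,\dots,K\}$ and the sign $\sigma$ has mean $\delta\theta_j$. Write $\operatorname{Ham}$ for Hamming distance.

**Lemma 6.** *There is a constant $c>0$ with the following property. Suppose that $K\le N^{1+1/\alpha}$, that $v$ has a barrier, and that $\delta^2\le cK/(\Lambda^5M)$. Then, under every $T$-round protocol for the coin problem, the estimate $\widehat\theta\in\{\pm1\}^K$ of agent $v$ satisfies*

$$\Pr\big(\operatorname{Ham}(\widehat\theta,\theta)>K/8\big)\ge1/100 .$$

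*Proof. Step 1: Gaussian inputs.* Let $\gamma$ satisfy $\Pr(|\mathcal N(0,1)|\le\gamma)=\delta$. For $c\le1/4$ we have $\gamma\le2\delta$. A coin is the sign of an $\mathcal N(\gamma\theta_j,1)$ variable, and we give this variable to its owner. We also make all indices $j$ public.

Put $\nu_s:=C_2\Lambda2^s$ for a large constant $C_2$. By the Chernoff bound and a union bound, the following holds with probability at least $1/2$. Every group of scale $s$ has at most $\nu_s$ samples of each index, and $A_*$ has at most $\nu_S$. Fix indices with this property.

For a group $A$ of scale $s$, let $\mathbf H$ be the $n(A)\times K$ zero–one matrix that marks the index of each sample. Then $\mathbf H\mathbf H^\top\preceq\nu_sI$. Given $\theta$, the Gaussian observations of $A$ have the law of

$$\mathbf H\xi_A+(I-\mathbf H\mathbf H^\top/\nu_s)^{1/2}\zeta_A,\qquad \xi_A\sim\mathcal N(\gamma\theta,I/\nu_s),\quad\zeta_A\sim\mathcal N(0,I),$$

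with $\xi_A$ and $\zeta_A$ independent. We treat $\zeta_A$ as shared randomness and $\xi_A$ as the input of the group. Likewise, the input of $A_*$ is one vector $\xi_*\sim\mathcal N(\gamma\theta,I/\nu_S)$.

*Step 2: Replacing the layers.* Put $q:=\Lambda^2$, which bounds the number of layers, and $\bar\nu:=2q\nu_S$. Process the layers in turn. For each layer, draw a fresh $W\sim\mathcal N(\gamma\theta,I/\bar\nu)$, and generate all inputs of that layer from $W$ as in Lemma 5. Let $p_k$ be the probability of *success*, meaning $\operatorname{Ham}(\widehat\theta,\theta)\le K/8$, after $k$ replacements.

Consider the replacement of a layer of scale $s$. Condition on $\theta$, the shared randomness and all inputs outside the layer. Given $\theta$, the layer's inputs are independent of the other conditioned variables, both before and after the replacement. By Lemma 4, success is a disjoint union of at most $2^l$ product sets. Lemma 5 applies with

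$$l\le2\eta K2^{S-s},\qquad \epsilon\le2^{s-S}/q .$$

Averaging over the conditioned variables by Jensen's inequality gives

$$-\ln p_{k+1}\le(1+1/q)(-\ln p_k)+2\eta K/q .$$

After all layers have been replaced, the success probability is thus at least $p_0^3\exp(-6\eta K)$.

*Step 3: Removing $A_0$.* Apply Lemma 4 to the single group $A_0$, and guess its record uniformly at random. The guess is correct with probability at least $2^{-2\eta K}$, independently of everything else. We obtain an estimator that succeeds with probability at least $p_0^3\exp(-8\eta K)$. It uses only $\xi_*$, the vectors $W$, and randomness independent of $\theta$.

*Step 4: A centralized bound.* The total precision of these Gaussian vectors is at most $q\bar\nu+\nu_S\lesssim\Lambda^5M/K$. For small $c$, its product with $\gamma^2$ is at most $1/16$. The Bayes error for each $\theta_j$ is then at least $\Pr(\mathcal N(0,1)>1/4)>0.4$.

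The pairs consisting of $\theta_j$ and its observations are independent over $j$. Conditioning on the observations therefore gives, for any estimator,

$$\mathbb E\exp\big(-\operatorname{Ham}(\widehat\theta,\theta)\big)\le\big(1-0.4\,(1-\exp(-1))\big)^K\le\exp(-K/4).$$

By Markov's inequality, its success probability is at most $\exp(-K/8)$. Hence $p_0^3\le\exp(-K/8+K/25)$, which gives $p_0\le\exp(-K/40)$. Allowing for the event in Step 1, the original protocol fails with probability at least $\frac12(1-\exp(-1/40))\ge1/100$. ∎

*Proof of Theorem 1(b).* Put $T':=4\Gamma T$, and let $(a,b)$ attain $R_v(T')$. Set $K:=ab$ and $N':=N_v^{T'}(K)$. Since $R_v(T')\ge1/N$, we have $K\le N^{1+1/\alpha}$. Take the least $S\ge0$ with $M:=2^SK>2N'$. Then $S\le\Lambda$ and $M\le\max\{K,4N'\}$. By Lemma 2(b), $v$ has a barrier.

Fix nonzero smooth functions $\varphi$ and $\chi$, bounded by one and compactly supported in the interiors of $\mathbb X$ and $\mathbb Y$. Choose $\chi$ orthogonal to all polynomials of degree at most $\lceil r_2\rceil$. Let $\varphi_i$ and $\chi_k$ be their translated and dilated copies on the $a$ and $b$ cubes. For coefficient vectors $z$,

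$$\Big\|\sum_iz_i\varphi_i\Big\|^2_{H^{r_1}}\lesssim a^{\alpha-1}|z|^2,\qquad \Big\|\sum_kz_k\chi_k\Big\|^2_{\mathcal H_2}\lesssim b^{\beta-1}|z|^2. \tag{11}$$

These bounds follow by scaling for integer orders and by interpolation otherwise.

Put $\chi_z:=\sum_kz_k\chi_k$ and $w(z):=\int\psi(y)\chi_z(y)\,dy$. Then

$$\|w(z)\|^2\asymp b^{-\beta-1}|z|^2. \tag{12}$$

For the upper bound, write $\langle w(z),g\rangle=\int(g-\Pi'_bg)\chi_z$, and use (2) with $\|\chi_z\|_{L^2}^2\asymp|z|^2/b$. For the lower bound, test against $g=\chi_z$ and use (11).

For $\theta\in\{\pm1\}^{a\times b}$ and a small constant $c'$, let $\mathbb P_\theta$ have density

$$1+\delta\sum_{i,k}\theta_{ik}\varphi_i(x)\chi_k(y),\qquad \delta^2:=c'\min\Big\{a^{-\alpha}b^\beta,\ \frac K{\Lambda^5M}\Big\}.$$

Under this law $X$ is uniform, and the CME is

$$\mu_\theta(x)=\int\psi(y)\,dy+\delta\sum_i\varphi_i(x)\,w(\theta_{i\cdot}).$$

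The first term has $H^{r_1}$ norm at most $B-1$. By (11) and (12), the second has squared norm $O(\delta^2a^\alpha b^{-\beta})$, which is at most one for small $c'$. So $\mathbb P_\theta\in\mathcal M$. Equation (12) also gives

$$\|\mu_\theta-\mu_{\theta'}\|^2_{L^2}\gtrsim\delta^2b^{-\beta}\operatorname{Ham}(\theta,\theta')/K. \tag{13}$$

An agent can turn a coin $((i,k),\sigma)$ into a sample from $\mathbb P_\theta$ by drawing from the density $K(1+\sigma\varphi_i\chi_k)$ on cell $(i,k)$. So any CME protocol yields a protocol for the coin problem, in which $v$ outputs the $\widehat\theta$ whose $\mu_{\widehat\theta}$ is nearest to $\widehat\mu_v(T)$. Then $\|\widehat\mu_v(T)-\mu_\theta\|_{L^2}\ge\frac12\|\mu_{\widehat\theta}-\mu_\theta\|_{L^2}$. Lemma 6 and (13) give

$$\operatorname{Risk}_v(\mathcal A,T)\gtrsim\delta^2b^{-\beta}\gtrsim\Lambda^{-5}\min\Big\{a^{-\alpha},\ b^{-\beta},\ \frac{ab^{1-\beta}}{N'}\Big\}=\Lambda^{-5}R_v(T').\qquad∎$$

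## 6 Applications of the Partition Formula

The first consequence gives $N_v^T(K)$ a meaning that does not involve kernels.

**Corollary 1.** *Let $K\le N$. For estimating an arbitrary distribution on $2K$ symbols in squared $\ell_1$ loss, both bounds of Theorem 1 hold with $\min\{1,K/N_v^T(K)\}$ in place of $R_v(T)$.*

*Proof.* Pair the symbols into $K$ cells, and pass their counts in one run for each $M=2^SK\le N$. Agent $v$ uses the largest $M$ with $\Lambda^2M\le N_v^T(K)$. If there is none, the upper bound is trivial. Otherwise, the empirical frequencies have mean squared $\ell_2$ error at most $2/M$, also after projection onto the simplex. The mean squared $\ell_1$ error is then at most $4K/M$, plus $O(1/N)$ for dropped packets.

For the lower bound, choose $M$ as in the proof of Theorem 1(b) and apply Lemma 6. Two coin laws are at $\ell_1$ distance $2\delta\operatorname{Ham}(\theta,\theta')/K$. ∎

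**Corollary 2.** *Suppose that agent $u$ receives $n_u$ fresh i.i.d. samples before every round. Then both bounds of Theorem 1 hold for each $T$, with $R_v$ computed from the sample counts $Tn_u$.*

*Proof.* For the upper bound, epoch $T$ waits $T$ rounds and then uses the first $Tn_u$ samples of each agent. Formula (5) is nondecreasing in the sample counts. For the lower bound, supply all $Tn_u$ samples at the start. In both cases $\Lambda$ changes by a constant factor. ∎

We now evaluate the formula on three kinds of network.

**Example 1 (Rings, grids and other thin networks).** Suppose that the links at $v$ have total capacity bounded by a constant $c_0$, and that $T\ge n_v\ge1$. Let $N_T$ be the number of samples within $T$ hops of $v$. With constants that may also depend on $c_0$,

$$R_v(2T)\ \lesssim\ N_T^{-\alpha/(\alpha+1)}+T^{-\alpha\beta/(\alpha+\beta)}\ \lesssim\ R_v(T).$$

For the right inequality, $N_v^T(K)\le N_T$ for all $K$, and $N_v^T(K)=n_v<K$ when $K>c_0T$. For the left, any set containing an agent within $T$ hops has $\Phi_v^{2T}>T$, so $N_v^{2T}(K)\ge N_T$ when $K\le T$. The terms of (6) with $ab>T$ are at most $T^{-\alpha\beta/(\alpha+\beta)}$. The output exponent $\beta$ is absent from the centralized rate, but here it limits the speed of learning.

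**Example 2 (A fusion center).** Let $v$ have no data. Join it to $k$ leaves with $n$ samples each, by links that carry $l$ bits in $T$ rounds. Then $\Phi_v^T(A)=l|A|$. So $N_v^T(K)=0$ for $K>kl$, and

$$N_v^T(K)\asymp k\min\{n,\ l(1+n/K)\}\qquad\text{for }K\le kl/2 .$$

For $l\gtrsim\log N$, the terms of (6) with $b=1$ reproduce the scalar rates of Yuan, Guo, and Huang (2025).

The other terms produce a transition at $\beta=2$. Put $\hat a:=N^{1/(\alpha+1)}$ and $\hat b:=\hat a^{\alpha/\beta}$, and suppose that $\hat a\le n\le\hat a\hat b$. Then (6) is of the centralized order exactly when

$$l\gtrsim\max_{1\le b\le\hat b}\ \min\{n,\hat ab\}\,b^{1-\beta}\asymp\hat a\,(n/\hat a)^{(2-\beta)_+}.$$

In this range, and up to logarithms, a CME needs no more bits per leaf than a scalar function if $r_2\ge d_2$. If $r_2<d_2$, it needs more by a power of $n/\hat a$.

**Example 3 (Partitions are necessary).** Let $\alpha=\beta=3$. Take $k^2$ leaves with one sample each, and give no data to any other agent. Each leaf has a unit link to a hub. In network I there are $k$ hubs, each with $k$ leaves and a unit link to $v$. In network II there is one hub, joined to $v$ with capacity $k$.

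The two networks have the same flow $\Phi_v^T=T-1$ from each leaf, and the same flow $(T-1)k$ from all leaves together. Take $T=2$. In both networks, $N_v^T(K)=0$ for $K>k$. For $K\le k/2$, however,

$$N_v^T(K)\asymp k^2/K\ \text{ in network I},\qquad N_v^T(K)\asymp k^2\ \text{ in network II}.$$

In network I, the upper bound comes from grouping the leaves by hub. Conversely, the leaves of each hub untouched by $A_0$ contribute at least $k/K$. In network II, $A_0$ has fewer than $K$ leaves, and a group of $x$ leaves contributes $\min\{k,x\}(1+x/K)\ge x$.

Consequently, $R_v\asymp k^{-6/5}$ in network I and $R_v\asymp k^{-3/2}$ in network II. A polylogarithmic increase in $T$ changes these values only by polylogarithmic factors, so the minimax risks are polynomially separated at polylogarithmic times. If (5) is restricted to one group $A_1$, or to groups $A_1,A_2,\dots$ that are single agents, it gives order $k^2$ in both networks and misses this separation.

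## 7 Concluding Remarks

For Sobolev CME models with i.i.d. samples, we have determined the minimax risk of every agent on every known undirected network, up to polylogarithmic factors in risk and time. The network enters only through the partition formula (5). With shared randomness, adding sparse covariance blocks along random plans attains this risk for all agents at once. In this setting, coding, interaction and favoring one agent can each gain at most polylogarithmic factors.

We have not optimized the powers of $\Lambda$ or bounded the cost of computing the plans. The analysis also does not cover unknown or directed networks, dependent samples, or agents that explore different regions of the state space. In the last case different cells have different sources, and we do not know whether one protocol can still be nearly optimal for every agent.
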